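# A Sharp Step Size Barrier for Explicit Fixed-Coefficient Discretizations of Nesterov's Differential Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Gao proposed a higher order discretization of the continuous-time limit of Nesterov's method. It enlarges the absolutely stable range of the step size $s$ from $sL\le 4/3$ to $sL\le4$, where $L$ is the Lipschitz constant of the gradient. We show that on smooth convex functions such improvements stop at $sL=2$. When $sL>2$, no consistent explicit discretization with one gradient per step and coefficients fixed in advance has a dimension-free $\mathcal O(n^{-2})$ rate, whatever its order or memory. The optimized gradient method attains $sL=2$. For consistent, strongly zero-stable multistep recurrences that are absolutely stable up to $sL>2$, we prove divergence on one explicit convex function of a single variable, from a suitable starting point. This covers the method of Feng and Gao for all $2<sL\le4$. Finally, a horizon-dependent scheme removes the barrier altogether, at the cost of an arbitrarily slowly growing factor in the asymptotic rate.

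## 1 Introduction

The speed of a gradient method depends on how large a step it can safely take. Consider the problem
$$\min_x F(x),\qquad F\in\mathcal F_L,$$
where $\mathcal F_L$ is the class of convex functions, on Euclidean spaces of any dimension, that have an $L$-Lipschitz gradient and a minimizer $x^*$. We write $F^*=F(x^*)$ and $R=\|x_0-x^*\|$.

The accelerated gradient method (NAG) of Nesterov (1983),
$$y_n=x_n+\frac{n-3}{n}(x_n-x_{n-1}),\qquad x_{n+1}=y_n-s\nabla F(y_n),$$
has rate $\mathcal O(n^{-2})$ for $s\le1/L$. Su et al. (2016) showed that $x_n$ approximates $x(n\sqrt s)$, where
$$\ddot x+\frac3t\dot x+\nabla F(x)=0,\qquad x(0)=x_0,\quad \dot x(0)=0. \tag{1.1}$$
Other discretizations of this and related equations were studied by Zhang et al. (2018) and Shi et al. (2019).

Feng and Gao (2021) raised the order of the truncation error to obtain their *stabilized accelerated gradient* method (SAG). Its absolutely stable range is $sL\le4$, compared with $sL\le4/3$ for NAG. They argued that SAG should inherit the rate $\mathcal O(n^{-2})$ from (1.1), left a direct analysis open, and suggested methods of still higher order. We determine how large a step this approach can deliver.

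For linear stability, the limit $sL\le4$ is classical; see Jeltsch and Nevanlinna (1981) and Shaw (2025). For $\mathcal F_L$, Drori (2017) proved the lower bound $(1-o(1))LR^2/n^2$. Hence a guarantee $KR^2/(sn^2)$ requires $sL\le K$, which gives no restriction when $K$ is left free. Counterexamples and lower bounds for the heavy ball method are given by Lessard et al. (2016), Goujaud et al. (2023) and Ma and Zhang (2026).

The closest work is that of Pasechnyuk-Vilensky and Takáč (2026), on stationary methods for strongly convex functions. Their results limit the normalized step to $2$ in the two-step momentum family. For longer memory, they obtain the same limit from quadratic stability together with nonnegativity of a "lag-one symbol", the condition associated with one particular convergence certificate. Our barrier for (1.1) assumes no particular certificate, no stationarity and no bound on the memory.

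We prove the following.

* A consistent explicit fixed-coefficient scheme with $m$ gradients per step cannot have rate $\mathcal O(n^{-2})$ on $\mathcal F_L$ if $sL>2m^2$ (Theorem 2). The value $2m^2$ is attained (Proposition 1).
* A consistent, strongly zero-stable multistep recurrence with one gradient per step that is absolutely stable up to $sL>2$ diverges on the real line, for an explicit function and a suitable starting point (Theorem 3).
* For general horizon-dependent schemes, the loss in Theorem 2 can grow arbitrarily slowly (Theorem 4).

Section 2 gives the barrier and Section 3 the divergence theorem. Section 4 applies the latter to SAG, and Section 5 contains the sharpness results. All proofs are in the appendices.

## 2 The step size barrier for fixed-coefficient schemes

### 2.1 Growth of the residual polynomial

Let $H=(H_{ij})_{0\le i,j\le N}$ be a real, strictly lower triangular matrix. It defines the method
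$$y_i=x_0-\frac1L\sum_{j<i}H_{ij}\nabla F(y_j),\qquad 0\le i\le N, \tag{2.1}$$
whose worst-case error is
$$\mathcal E(H)=\sup_{F\in\mathcal F_L,\ x_0\ne x^*}\frac{F(y_N)-F^*}{LR^2}.$$
The *residual polynomial* $p(z)$ is the last entry of $(I+zH)^{-1}\mathbf 1$. It is the output for $F(x)=Lzx^2/2$ and $x_0=1$.

**Theorem 1.** *Let $z\in\mathbb C\setminus\{0,1\}$ satisfy $\delta:=\sqrt{2|z|/|1-z|}<1$. Then*
$$\mathcal E(H)\ \ge\ \tfrac12\,|z|\,|1-z|\,|p(z)|^2\,(1-\delta)^{2N+2}.$$

A polynomial of degree $N$ that is bounded on $[0,1]$ can grow like $\exp(2N\sqrt{|z|})$ at small negative $z$, as Chebyshev polynomials do. Theorem 1 says that a guarantee on all of $\mathcal F_L$ lowers the constant in this exponent from $2$ to $\sqrt2$.

The proof uses two lemmas. Call a real square matrix *dominant* if its off-diagonal entries are nonpositive and all its row and column sums are positive.

**Lemma 1.** *Let $T=I+H$ and $C>\mathcal E(H)$. There is a dominant matrix $M$, whose last column sum is at least $1$, such that*
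$$g^{\mathsf T}MTg-\xi\,g^{\mathsf T}M\mathbf 1+C\xi^2\ge0\qquad\text{for all } g\in\mathbb R^{N+1},\ \xi\in\mathbb R. \tag{2.2}$$

**Lemma 2.** *A dominant matrix factors as $M=UV^{\mathsf T}$, where $U,V$ are upper triangular with the same positive diagonal. For $y\in\mathbb C^{N+1}$ put $a=U^{\mathsf T}y$, $b=V^{\mathsf T}y$ and $E_n=\operatorname{Re}\sum_{j\le n}\bar a_jb_j$. Then*
$$|a_n|^2\le2E_n\quad(0\le n\le N),\qquad c_N|y_N|^2\le2E_N,$$
*where $c_N$ is the last column sum of $M$.*

Lemma 1 is a form of performance estimation duality (Drori and Teboulle, 2014; Taylor et al., 2017). Triangular factorizations of such certificates are also used by Grimmer et al. (2026) in their study of minimax optimal methods.

### 2.2 Barrier theorem

A *scheme with $m$ gradients per step* is a sequence of real, strictly lower triangular matrices $B_n$ of order $mn+1$, independent of $s$ and $F$. Its $n$th iterate $x_n$ is the output of (2.1) with $H=sLB_n$. No relation between different $B_n$ is required. This includes explicit multistep, Runge–Kutta and splitting methods for (1.1) with coefficients depending on the iteration number.

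For $F(x)=x^2/2$ and $x_0=1$, the solution of (1.1) is $2J_1(t)/t$, where $J_1$ is the Bessel function. We call a scheme *consistent* if, on this one problem, its iterate $x_n$ with $s=t^2/n^2$ tends to $2J_1(t)/t$ for every sufficiently small $t>0$.

**Theorem 2.** *For every consistent scheme with $m$ gradients per step and every $s>2m^2/L$,*
$$\lim_{n\to\infty}\ n^2\sup_{F\in\mathcal F_L,\ x_0\ne x^*}\frac{F(x_n)-F^*}{LR^2}=\infty .$$

The lemmas are proved in Appendix A and the theorems in Appendix B.

## 3 Divergence on the real line

The functions behind Theorem 2 have dimension growing with $n$. For the multistep methods of this section, one function of one variable is enough.

### 3.1 Multistep recurrences

Put $d_n=x_n-x_{n-1}$ and $x_n=y_n=x_0$ for $n\le0$. For $n\ge0$, let
$$y_n=x_n+\sum_{i=0}^{k-1}\gamma_i(n)d_{n-i},\qquad d_{n+1}=\sum_{i=0}^{k-1}\alpha_i(n)d_{n-i}-s\sum_{i=0}^{k-1}\beta_i(n)\nabla F(y_{n-i}). \tag{3.1}$$
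The memory $k$ is arbitrary. We make three assumptions.

* **(A1)** The coefficients are real and have limits $\alpha_i,\beta_i,\gamma_i$, with $\alpha_i(n)-\alpha_i=\mathcal O(1/n)$.
* **(A2)** (Strong zero-stability.) The polynomial $\alpha(u)=1-\sum_i\alpha_iu^{i+1}$ has a simple zero at $1$ and no other zero in $|u|\le1$.
* **(A3)** (Consistency.) With $\kappa=-\alpha'(1)$, we have $\sum_i\beta_i=\kappa$ and $n\bigl(1-\sum_i\alpha_i(n)\bigr)\to3\kappa$.

Condition (A3) matches the leading Taylor terms of (3.1) with (1.1).

Following Feng and Gao, replace the coefficients by their limits and $s\nabla F(y)$ by $zy$. The method is *absolutely stable at $z$* if all characteristic roots of the resulting recurrence have modulus at most $1$.

### 3.2 Divergence theorem

**Theorem 3.** *Assume (A1)–(A3) and $\sigma:=sL>2$, and suppose that (3.1) is absolutely stable at every $z\in(0,\sigma]$. Let*
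$$F(x)=\begin{cases}Lx^2/2,&x\ge-1,\\ -Lx-L/2,&x<-1.\end{cases} \tag{3.2}$$
*Then there is $x_0\in\mathbb R$ for which $\limsup_{n\to\infty}F(x_n)/n^2>0$.*

The mechanism is that of a bouncing ball. The linear part of $F$ acts as gravity, and the quadratic part as a wall. If the iterates arrive with speed $V$ per step, a query can land at depth $V$ inside the wall. By consistency, that gradient eventually changes the velocity by $\sigma V$, and later contacts push in the same direction. The rebound speed is therefore at least $(\sigma-1)V>V$. The proof selects $x_0$ so that every bounce gains speed.

To describe one bounce, let $\beta(u)=\sum_i\beta_iu^i$, $\gamma(u)=\sum_i\gamma_iu^i$ and
$$G(u)=\sum_{j\ge0}G_ju^j=\frac{u\beta(u)\bigl(1+(1-u)\gamma(u)\bigr)}{(1-u)\alpha(u)}.$$
In the limiting recurrence, a unit value of $s\nabla F$ displaces the query $j$ steps later by $-G_j$. The next two lemmas hold under the assumptions of Theorem 3.

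**Lemma 3.** *We have $G_0=0$ and $G_j>0$ for $j\ge1$. Moreover, $G_j=j+B_0+\mathcal O(\rho^j)$ for some $B_0\in\mathbb R$ and $0<\rho<1$.*

**Lemma 4.** *For a phase $\varphi\in[0,1]$, define*
$$y_j=j+\varphi-\sum_{0\le i<j}G_{j-i}g_i,\qquad g_j=\sigma\max(y_j,0),\qquad e(\varphi)=\sum_{j\ge0}g_j-1. \tag{3.3}$$
*Then $e$ is finite and continuous, and $e(1)\ge\sigma-1$. On each compact set where $e>1$, there is a common $K_0$ such that $y_j<0$ for all $j\ge K_0$.*

The number $e(\varphi)$ is a coefficient of restitution. Testing an integrator against a one-sided quadratic is familiar in contact mechanics; see, for example, You et al. (2026). The lemmas are proved in Appendix C and Theorem 3 in Appendix D.

## 4 Application to the stabilized accelerated gradient method

SAG is (3.1) with $k=2$ and, for $n\ge2$,
$$\alpha_0(n)=\frac{6n^2+n+6}{4n^2+8n},\quad \alpha_1(n)=-\frac{2n-1}{4n+8},\quad \beta_0(n)=\frac n{2n+4},\quad \gamma_0(n)=\frac{n-3}n.$$
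All other coefficients are zero. Here $\alpha(u)=(1-u)(1-u/2)$, $\kappa=1/2$, and
$$1-\alpha_0(n)-\alpha_1(n)=\frac{6n-6}{4n^2+8n}.$$
Thus (A1)–(A3) hold. As Feng and Gao computed, the characteristic polynomial is $(\lambda-\frac12)(\lambda^2-(2-z)\lambda+1)$, so SAG is absolutely stable for $0<z\le4$. Theorem 3 gives the following.

**Corollary 1.** *For every $2<sL\le4$, SAG applied to (3.2) has a starting point for which $\limsup_nF(x_n)/n^2>0$.*

The expected $\mathcal O(n^{-2})$ convergence of SAG therefore fails on the whole upper half of its absolutely stable range.

## 5 Sharpness of the barrier

The optimized gradient method (OGM) of Kim and Fessler (2016) attains the barrier. We use the simple coefficients of Park et al. (2023), written in the time scale of (1.1).

> **Algorithm 1 (OGM).** Set $\eta=s/2$ and $\hat x_0=z_0=x_0$. For $n\ge0$, compute $g_n=\nabla F(x_n)$ and
> $$\hat x_{n+1}=x_n-\eta g_n,\qquad z_{n+1}=z_n-(n+2)\eta g_n,\qquad x_{n+1}=\frac{(n+1)\hat x_{n+1}+2z_{n+1}}{n+3}.$$

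Eliminating $\hat x$ and $z$ gives
$$d_{n+1}=\frac n{n+3}d_n-s\,\frac{(3n+5)g_n-ng_{n-1}}{2n+6}, \tag{5.1}$$
which satisfies (A1)–(A3). The next proposition is essentially known from these works. We include a proof because Theorem 4 uses it.

**Proposition 1.** *Let $F\in\mathcal F_L$. If $0<s\le2/L$, Algorithm 1 satisfies*
$$F(x_n)-F^*\le\frac{4R^2}{s(n+2)^2},\qquad \|z_n-x^*\|\le R.$$
*For fixed $t$ and $s=t^2/n^2$, we have $x_n=x(t)+\mathcal O(1/n)$. If each gradient has relative error at most $\varepsilon\le1$, then $x_n=x(t)+\mathcal O(1/n+\varepsilon)$.*

Taking $m$ substeps of size $s/m^2$ shows that the constant $2m^2$ in Theorem 2 is sharp. By the proof of that theorem, the constant $2$ in the definition of $\delta$ in Theorem 1 is sharp as well.

Theorem 2 gives no speed at which $n^2$ times the error grows. In its generality, no such speed exists.

**Theorem 4.** *Let $\omega_n\to\infty$. There is a scheme with one gradient per step, which recomputes $x_n$ from $x_0$ for each horizon $n$, with the following properties.*

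1. *For every $F\in\mathcal F_L$ and $t>0$, its iterate with $s=t^2/n^2$ converges to $x(t)$.*
2. *For every $s>0$ there is $n_0$, depending only on $sL$, such that $F(x_n)-F^*\le\omega_nR^2/(sn^2)$ for all $F\in\mathcal F_L$ and $n\ge n_0$.*

Both results are proved in Appendix E.

## 6 Discussion

Among consistent fixed-coefficient schemes with one gradient per step, the largest step compatible with the rate $\mathcal O(n^{-2})$ on $\mathcal F_L$ is exactly $2/L$. Higher order and longer memory cannot increase it. For the recurrences of Section 3, every part of the absolutely stable interval beyond $2$ fails on a function of one variable.

Our results do not cover methods whose coefficients depend on the iterates, such as backtracking and adaptive restart. Theorem 3 constructs special starting points and says nothing about typical ones. We make no claim about SAG for $sL\le2$. The matrix completion experiments of Feng and Gao have a quadratic smooth term, so they are not in conflict with our results. It remains open here whether the barrier $2m^2$ holds in a fixed dimension for multistage methods.

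## Appendix A. Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Normalize $L=1$. Let $\mathcal M$ be the convex set of matrices with nonpositive off-diagonal entries, nonnegative row and column sums, and last column sum at least $1$. For vectors $\xi,g_0,\dots,g_N\in\mathbb R^{N+2}$ with Gram matrix $\Gamma$, put
$$w_i=\xi-\sum_jT_{ij}g_j,\qquad \Psi(M,\Gamma)=C\|\xi\|^2-\sum_{i,j}M_{ij}\langle g_i,w_j\rangle .$$
We claim that for each $\Gamma\neq0$, some $M\in\mathcal M$ has $\Psi(M,\Gamma)>0$.

Suppose not. Parametrize $M$ by $\lambda_{ij}=-M_{ij}\ge0$ for $i\ne j$ and by its row sums $\mu_i\ge0$. Then the feasible linear program
$$\text{minimize}\quad \sum_{i\ne j}\lambda_{ij}\langle g_i,w_i-w_j\rangle+\sum_i\mu_i\langle g_i,w_i\rangle$$
$$\text{subject to}\quad \lambda,\mu\ge0,\qquad \mu_i+\sum_{j\ne i}(\lambda_{ij}-\lambda_{ji})\ge 1_{\{i=N\}}\quad(0\le i\le N)$$
has value at least $C\|\xi\|^2$. By duality, there are $f_i\ge0$ with
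$$f_i-f_j\le\langle g_i,w_i-w_j\rangle,\qquad f_i\le\langle g_i,w_i\rangle,\qquad f_N\ge C\|\xi\|^2.$$
The convex function
$$\psi(w)=\max\Bigl\{0,\ \max_i\bigl(f_i+\langle g_i,w-w_i\rangle\bigr)\Bigr\}$$
therefore satisfies $\psi(0)=0$, $\psi(w_i)=f_i$ and $g_i\in\partial\psi(w_i)$.

Its Moreau envelope $F(y)=\min_w\{\psi(w)+\frac12\|y-w\|^2\}$ belongs to $\mathcal F_1$ and has minimum $F(0)=0$. At $y_i=w_i+g_i$ we have $\nabla F(y_i)=g_i$ and $F(y_i)\ge f_i$. So the $y_i$ are the iterates (2.1) from $x_0=\xi$. If $\xi=0$, all $g_i$ vanish, contrary to $\Gamma\ne0$. Otherwise $F(y_N)\ge C\|\xi\|^2$ contradicts $C>\mathcal E(H)$. This proves the claim.

The positive semidefinite matrices of trace $1$ form a compact convex set, and $\Psi$ is affine in each argument. By the minimax theorem, a single $M\in\mathcal M$ has $\Psi(M,\cdot)>0$ on that set. This remains true after adding a small positive multiple of $I$, which makes $M$ dominant. Taking scalar $\xi$ and $g_i$ gives (2.2). ∎

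**Proof of Lemma 2.** Set $M_N=M$. Suppose that $M_n$ is a dominant matrix indexed by $0,\dots,n$. Its last diagonal entry $\pi_n$ is positive. Let $u_n$ and $v_n^{\mathsf T}$ be its last column and last row, each divided by $\sqrt{\pi_n}$.

The matrix $M_n-u_nv_n^{\mathsf T}$ has zero last row and column; let $M_{n-1}$ be the remaining block. Its off-diagonal entries are nonpositive. If $r_i$ are the row sums of $M_n$, those of $M_{n-1}$ are $r_i-(M_n)_{in}r_n/\pi_n>0$. The same argument applies to columns, so $M_{n-1}$ is dominant.

After padding with zeros, $M_n=\sum_{j\le n}u_jv_j^{\mathsf T}$. Take $u_j$ and $v_j$ as the columns of $U$ and $V$. Then $M=UV^{\mathsf T}$ and $E_n=\operatorname{Re}(\bar y^{\mathsf T}M_ny)$.

Write $-\lambda_{ij}$, $r_i$ and $c_i$ for the off-diagonal entries, row sums and column sums of $M_n$. Expansion gives
$$2E_n=\sum_{i\ne j}\lambda_{ij}|y_i-y_j|^2+\sum_i(r_i+c_i)|y_i|^2 .$$
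For $n=N$ this proves the second inequality. Moreover,
$$\sqrt{\pi_n}\,a_n=c_ny_n+\sum_{i<n}\lambda_{in}(y_n-y_i),\qquad \pi_n=c_n+\sum_{i<n}\lambda_{in}.$$
By the Cauchy–Schwarz inequality,
$$|a_n|^2\le c_n|y_n|^2+\sum_{i<n}\lambda_{in}|y_n-y_i|^2\le2E_n.\qquad∎$$

## Appendix B. Proof of Theorems 1 and 2

**Proof of Theorem 1.** Fix $C>\mathcal E(H)$ and take $M=UV^{\mathsf T}$ from the two lemmas. Put
$$P=V^{\mathsf T}T\,(U^{\mathsf T})^{-1},\qquad r=V^{\mathsf T}\mathbf 1.$$
The matrix $P$ is lower triangular with unit diagonal. In the variable $q=U^{\mathsf T}g$, inequality (2.2) says that the quadratic form $q^{\mathsf T}Pq-\xi q^{\mathsf T}r+C\xi^2$ is nonnegative. Its $2\times2$ principal minors give
$$|P_{ij}|\le2\quad(i>j),\qquad |r_i|\le2\sqrt C. \tag{B.1}$$

Let $y=(I+zH)^{-1}\mathbf 1$, so that $y_N=p(z)$ and $(1-z)y=\mathbf 1-zTy$. With $a,b$ as in Lemma 2, multiplication by $V^{\mathsf T}$ gives
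$$(1-z)b=r-zPa.$$
Put $S_n=\sum_{j\le n}|a_j|$ and $W_n=\sqrt C+|z|S_n$, with $W_{-1}=\sqrt C$. By (B.1) and triangularity,
$$|1-z|\,E_n\le2\sqrt C\,S_n+|z|S_n^2\le W_n^2/|z|. \tag{B.2}$$
Lemma 2 now yields
$$W_n-W_{n-1}=|z|\,|a_n|\le|z|\sqrt{2E_n}\le\delta W_n.$$
Thus $W_N\le\sqrt C\,(1-\delta)^{-N-1}$. Using Lemma 2 and (B.2) once more,
$$|p(z)|^2\le2E_N\le\frac{2C}{|z|\,|1-z|}(1-\delta)^{-2N-2}.$$
Let $C$ decrease to $\mathcal E(H)$. ∎

**Proof of Theorem 2.** Put $\sigma=sL$, and suppose that $n^2\mathcal E(\sigma B_n)\le K$ along a subsequence. Let $q_n$ be the residual polynomial of $B_n$, and set $Q_n(\zeta)=q_n(\zeta^2/n^2)$.

The residual polynomial of $\sigma B_n$ is $q_n(\sigma z)$. Apply Theorem 1 with $N=mn$ and $z=\zeta^2/(\sigma n^2)$. Along the subsequence,
$$|\zeta Q_n(\zeta)|\le(1+o(1))\sqrt{2\sigma K}\,\exp\bigl(m\sqrt{2/\sigma}\,|\zeta|\bigr), \tag{B.3}$$
uniformly on each circle centered at $0$. By the maximum principle, these $Q_n$ are locally uniformly bounded in $\mathbb C$.

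Consistency says that $Q_n(t)\to2J_1(t)/t$ on a real interval. By Vitali's theorem, the subsequence converges to $2J_1(\zeta)/\zeta$ throughout $\mathbb C$. Taking $\zeta=it$ in (B.3) gives
$$2|J_1(it)|\le\sqrt{2\sigma K}\,\exp\bigl(m\sqrt{2/\sigma}\,t\bigr)\qquad(t>0).$$
Since $|J_1(it)|\sim e^t/\sqrt{2\pi t}$ as $t\to\infty$, this forces $\sigma\le2m^2$. ∎

## Appendix C. Proof of Lemmas 3 and 4

**Proof of Lemma 3.** Clearly $G(0)=0$. By (A2) and (A3), the only pole of $G$ in the closed unit disk is $1$, and $(1-u)^2G(u)\to1$ there. Partial fractions give the expansion of $G_j$.

Substitution shows that, for $|\lambda|>1$, the sequence $x_n=\lambda^n$ solves the limiting linear recurrence exactly when $1+zG(1/\lambda)=0$. Absolute stability on $(0,\sigma]$ therefore implies that $1+\sigma G$ omits $(-\infty,0]$ in the open unit disk.

Its principal square root $P(u)=1+\sum_{j\ge1}P_ju^j$ has positive real part and real coefficients. By the Herglotz representation, there is a probability measure $\nu$ on $(-\pi,\pi]$ with
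$$P_j=2\int\cos(j\omega)\,d\nu(\omega),\qquad \nu(\{0\})=\lim_{u\uparrow1}\frac{(1-u)P(u)}2=\frac{\sqrt\sigma}2>\frac12 .$$
Hence $P_j\ge2\bigl(2\nu(\{0\})-1\bigr)>0$. Since $\sigma G=P^2-1$, we get $G_j>0$ for $j\ge1$. ∎

**Proof of Lemma 4.** Choose $B$ with $|G_j-j|\le B$ for all $j\ge0$, and write $m_j=g_0+\dots+g_j$.

*A bound on the total impulse.* Replace $j+\varphi$ in (3.3) by any sequence $f_j$ with $f_0\le\varepsilon$ and $f_{j+1}-f_j\le\varepsilon$, where $\varepsilon>0$. We show that
$$\sum_jg_j\le C_0\varepsilon, \tag{C.1}$$
where $C_0$ depends only on $\sigma$ and $B$.

Let $j>i$. Since $G$ has nonnegative coefficients, we may discard the impulses after time $i$ in an upper bound for $y_j$. Together with $y_i\le m_i/\sigma$, this gives
$$y_j\le y_i+\varepsilon(j-i)-\sum_{l\le i}(G_{j-l}-G_{i-l})g_l\le\Bigl(\frac1\sigma+2B\Bigr)m_i-(j-i)(m_i-\varepsilon). \tag{C.2}$$
We have $m_0\le\sigma\varepsilon$. Taking $j=i+1$ in (C.2) shows that $m_i+\varepsilon$ grows by at most a constant factor per step. Once $m_i\ge2\varepsilon$, (C.2) gives $y_j<0$ for all $j>i+2/\sigma+4B$. So only a bounded number of further impulses can occur, which proves (C.1).

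*Finiteness and sign.* Return to $f_j=j+\varphi$. By (C.1) with $\varepsilon=1$, the value $e(\varphi)$ is finite. It is nonnegative, since otherwise $y_j\ge j-(j+B)\sum_ig_i\to\infty$, contradicting the summability of $g_j$. At $\varphi=1$ we have $g_0=\sigma$, so $e(1)\ge\sigma-1$.

*Continuity.* The tail $(y_{K+j})_{j\ge0}$ solves a problem of the same form, with
$$f_j=K+j+\varphi-\sum_{i<K}G_{K+j-i}g_i.$$
By Lemma 3, there is a constant $C$ such that
$$f_0\le g_K/\sigma,\qquad f_{j+1}-f_j\le1-m_{K-1}+C\sum_{i<K}\rho^{K-i}g_i.$$
At a fixed phase $\varphi_0$, the two right sides tend to $0$ and $-e(\varphi_0)\le0$ as $K\to\infty$. Given $\varepsilon>0$, choose $K$ so that both are less than $\varepsilon$. They are continuous in $\varphi$, so this also holds near $\varphi_0$. There, (C.1) puts $e$ within $C_0\varepsilon$ of the continuous function $m_{K-1}-1$. Hence $e$ is continuous.

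*Exit time.* If $e(\varphi_0)>1$, then $m_i>2$ near $\varphi_0$ for some fixed $i$. Inequality (C.2) with $\varepsilon=1$ gives $y_j<0$ there for $j>i+2/\sigma+4B$. Compactness gives a common $K_0$. ∎

## Appendix D. Proof of Theorem 3

Use $(x+1)/\sigma$ as the new coordinate, keeping the same letters. The term $s\nabla F(y_n)$ in (3.1) becomes
$$g_n=-1+\sigma\max(y_n,0).$$
It suffices to find $x_0$ with $\liminf_nx_n/n^2<0$.

We say that a trajectory *arrives* at index $a$ with speed $V$ and accuracy $\varepsilon$ if
$$y_{a-k},\dots,y_{a-1}\le0<y_a,\qquad |d_{a-i}/V-1|\le\varepsilon\quad(0\le i\le k).$$
Its *phase* is $\varphi=y_a/(y_a-y_{a-1})\in(0,1]$, and its *contact time* is $a-\varphi$.

**Step 1: the free recurrence.** Suppose first that all $g_n$ equal $-1$. The vector $D_n=(d_n,\dots,d_{n-k+1})^{\mathsf T}$ satisfies
$$D_{n+1}=A_nD_n+(\kappa+o(1))\mathbf e_1,$$
where the companion matrices obey
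$$A_n=A+\mathcal O(1/n),\qquad A_n\mathbf 1=\mathbf 1-\frac{3\kappa+o(1)}n\,\mathbf e_1.$$
The vector $\ell$ with entries $\kappa^{-1}\sum_{j\ge i}\alpha_j$, for $0\le i<k$, satisfies $\ell^{\mathsf T}A=\ell^{\mathsf T}$, $\ell^{\mathsf T}\mathbf 1=1$ and $\ell^{\mathsf T}\mathbf e_1=1/\kappa$.

Write $D_n=v_n\mathbf 1+w_n$, with $v_n=\ell^{\mathsf T}D_n$. By (A2), $A$ is a strict contraction on $\ker\ell^{\mathsf T}$ in a suitable norm. Thus, for some $\rho<1$ and all large $n$,
$$v_{n+1}=\Bigl(1-\frac{3+o(1)}n\Bigr)v_n+1+o(1)+\mathcal O\Bigl(\frac{\|w_n\|}n\Bigr),\qquad \|w_{n+1}\|\le\rho\|w_n\|+\mathcal O\Bigl(1+\frac{|v_n|}n\Bigr).$$
For a sufficiently large constant $C'$ and all large $n$, the quantity $|v_n|+C'\|w_n\|/n$ therefore increases by at most a constant per step. If $D_a=\mathcal O(a)$ at a large index $a$, it follows that
$$v_n=\mathcal O(n),\qquad \|w_n\|\le\rho^{n-a}\|w_a\|+\mathcal O(1)\qquad(n\ge a). \tag{D.1}$$
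Multiplying the equation for $v_{n+1}$ by $(n+1)^3$ and summing gives
$$n^3v_n=a^3v_a+\frac{n^4-a^4}4+o(n^4). \tag{D.2}$$
This holds as $n\to\infty$ with $a$ fixed. It also holds as $a\to\infty$, uniformly in $n\ge a$ and in data with $D_a/a$ bounded.

In particular, the free trajectory started at rest has $d_n=n/4+o(n)$ and $y_{n+1}-y_n=n/4+o(n)$. Changing $x_0$ translates this trajectory. So for every $\varepsilon>0$ and every sufficiently large $n_1$, we can make the true trajectory arrive at $n_1$ with speed $n_1/4$, accuracy $\varepsilon$ and any prescribed phase in $(0,1]$. The required $x_0$ is an affine function of the phase.

**Step 2: one flight.** Fix $0<c<C$. Suppose that at index $a$,
$$y_{a-k+1},\dots,y_a\le0,\qquad |x_a|\le Ca,\qquad W:=-v_a\in[ca,Ca],\qquad \|w_a\|\le\eta_0W. \tag{D.3}$$
The constant $\eta_0$ is chosen below and depends only on the recurrence. Put
$$b=\sqrt{a^2+4aW},\qquad X(t)=\frac{(t^2-a^2)(t^2-b^2)}{8t^2}.$$
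Then $X'(t)=t/4-a^2b^2/(4t^3)$, and
$$X'(a)=-W,\qquad X'(b)=\frac{b^2-a^2}{4b},\qquad \min_{[a,b]}X=-\frac{(b-a)^2}8.$$

Continue from $a$ by the free recurrence. By (D.1) and (D.2), both $d_n$ and $y_{n+1}-y_n$ equal
$$X'(n)+\mathcal O(\rho^{n-a}\|w_a\|)+o(a)$$
as $a\to\infty$, uniformly for $a\le n\le2b$. The constant in $\mathcal O$ depends only on the recurrence, and we choose $\eta_0$ so that this term is at most $W/4$. Summation shows that both $x_n$ and $y_n$ equal $X(n)+o(a^2)$.

It follows that $y_n$ strictly decreases on an initial interval of length proportional to $a$. It stays negative until $b-o(a)$, and near $b$ its increments are positive and of order $a$. The free and true trajectories therefore agree up to and including the next positive query. We conclude that, uniformly under (D.3):

* the next contact time is $b+o(a)$;
* the arrival has speed $(b^2-a^2)/(4b)$ and accuracy $o(1)$;
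* the smallest $x_n$ during the flight is $-(b-a)^2/8+o(a^2)$.

The contact time is the zero near $b$ of the piecewise linear interpolant of the free sequence $y_n$. This interpolant is strictly increasing there, so the contact time depends continuously on $(x_a,D_a)$.

**Step 3: one bounce.** If $e$ is constant, let $J=[0,1]$; then $e\ge\sigma-1>1$ on $J$. Otherwise, by Lemma 4, choose $J=[\varphi_1,\varphi_2]\subset(0,1)$ such that $e>1$ on $J$ and $e(\varphi_1)\ne e(\varphi_2)$. In both cases fix
$$1<e_-<\min_Je\le\max_Je<e_+,\qquad c=\tfrac14(1-1/e_-).$$

Equation (3.3) describes the limiting recurrence with force $\sigma\max(y,0)$ and with history $d_j=1$, $y_j=j+\varphi$ for $j\le0$. The response of $d$ to a unit impulse has generating function $-u\beta(u)/\alpha(u)$, whose coefficients tend to $-1$. By Lemma 4, $d_j\to-e(\varphi)$ uniformly on $J$. Given $\eta>0$, choose $K$ such that
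$$y_j<0,\qquad |d_j+e(\varphi)|<\eta\qquad(K-k\le j\le K,\ \varphi\in J).$$

Now consider a true arrival at $a$, with speed $V\in[ca,a/4]$, accuracy $\varepsilon$ and phase $\varphi\in J$. After division by $V$, its data differ from those of (3.3) by $\mathcal O(\varepsilon)+o(1)$. The coefficients differ from their limits by $o(1)$, and the force has the extra term $-1/V=o(1)$.

Apply continuous dependence over the fixed number $K$ of steps. For small $\varepsilon$ and large $a$, the queries $y_{a+K-k},\dots,y_{a+K}$ are negative, $x_{a+K}=\mathcal O(a)$, and
$$-v_{a+K}=(e(\varphi)+\mathcal O(\eta))V,\qquad \|w_{a+K}\|=\mathcal O(\eta)V.$$
The constants in $\mathcal O(\eta)$ depend only on the recurrence. For small $\eta$, condition (D.3) thus holds at index $a+K$, with a suitable $C$. By Step 2, the next contact time $\theta$ satisfies
$$\theta^2-a^2=\bigl(e(\varphi)+\mathcal O(\eta)+o(1)\bigr)\,4aV. \tag{D.4}$$

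**Step 4: selecting the starting point.** Choose $\eta$ small, then $K$, then $\varepsilon$, and finally $n_1$ large. We construct indices $0=n_0<n_1<n_2<\cdots$ and nested nonempty compact intervals $I_j$ of starting points. With
$$\Delta_j=n_j^2-n_{j-1}^2,\qquad V_j=\frac{\Delta_j}{4n_j},$$
they will have these properties:

1. Every trajectory from $I_j$ arrives at $n_j$ with speed $V_j$, accuracy $\varepsilon$ and phase in $J$.
2. If $e$ is constant, $I_j$ is a single point. Otherwise, every phase in $J$ occurs.
3. For $j\ge2$, we have $e_-\le\Delta_j/\Delta_{j-1}\le e_+$.

Step 1 provides $I_1$. Suppose that the construction has reached $j$. By property 3,
$$\Delta_j\le n_j^2=\sum_{i\le j}\Delta_i\le\frac{\Delta_j}{1-1/e_-}.$$
So $cn_j\le V_j\le n_j/4$, and Step 3 applies. The next contact time $\theta$ is continuous on $I_j$, and (D.4) becomes
$$\frac{\theta^2-n_j^2}{\Delta_j}=e(\varphi)+\mathcal O(\eta)+o(1). \tag{D.5}$$

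If $e$ is constant, keep the same starting point and let $n_{j+1}$ be its next arrival index.

Otherwise, (D.5) shows that the contact times for the phases $\varphi_1$ and $\varphi_2$ differ by at least a constant times $n_j$, hence by more than $2$. So $\theta(I_j)$ contains $[n_{j+1}-1,n_{j+1}]$ for some integer $n_{j+1}$. By the intermediate value theorem, a compact subinterval $I_{j+1}\subset I_j$ is mapped by $\theta$ exactly onto $\{n_{j+1}-\varphi:\varphi\in J\}$.

In both cases property 2 holds, and property 3 follows from (D.5). By Step 2, the differences $d_{n_{j+1}-i}$ for $0\le i\le k$ equal $V_{j+1}+o(n_j)$, which gives property 1. All estimates are uniform in $j$, so one choice of $n_1$ suffices.

Take $x_0\in\bigcap_jI_j$. We have $n_{j+1}-n_j\ge2V_{j+1}\ge2cn_{j+1}$. By Step 2, for every large $j$ there is $n\in[n_j,n_{j+1}]$ with $x_n\le-c^2n_{j+1}^2/4$. Hence $\liminf_nx_n/n^2<0$. ∎

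## Appendix E. Proof of Proposition 1 and Theorem 4

**Proof of Proposition 1.** For $\eta\le1/L$, every $F\in\mathcal F_L$ satisfies the standard inequality
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac\eta2\|\nabla F(y)-\nabla F(x)\|^2.$$
For $\Phi_n=F(x_n)-F^*-\frac\eta2\|g_n\|^2$, this gives
$$\Phi_n-\Phi_{n-1}\le\langle g_n,\hat x_{n+1}-\hat x_n\rangle,\qquad 0\le\Phi_n\le\langle g_n,\hat x_{n+1}-x^*\rangle .$$
Multiply the two upper bounds by $\eta n(n+2)$ and $2\eta(n+2)$ and add them; for $n=0$ only the second is needed. Since $(n+2)x_n=n\hat x_n+2z_n$, the result is
$$\eta(n+2)^2\Phi_n-\eta n(n+2)\Phi_{n-1}\le\|z_n-x^*\|^2-\|z_{n+1}-x^*\|^2.$$
Summing and using $n(n+2)\le(n+1)^2$, we obtain
$$\eta(n+2)^2\Phi_n+\|z_{n+1}-x^*\|^2\le R^2.$$
This bounds $z_n$. The bound on $F(x_n)-F^*$ follows from
$$\tfrac12\eta^2(n+2)^2\|g_n\|^2=\tfrac12\|z_{n+1}-z_n\|^2\le\|z_{n+1}-x^*\|^2+R^2.$$

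For the approximation statement, put $h=\sqrt s$. Solving (5.1) and integrating (1.1) give
$$x_i=x_0-\frac{h^2}2\sum_{j<i}(j+2)\Bigl(1-\frac{(j+1)^2}{(i+1)(i+2)}\Bigr)g_j, \tag{E.1}$$
$$x(ih)=x_0-\int_0^{ih}\frac\tau2\Bigl(1-\frac{\tau^2}{(ih)^2}\Bigr)\nabla F(x(\tau))\,d\tau .$$
For $ih\le t$, the integrand is Lipschitz in $\tau$, uniformly in $i$ and $h$. The weights in (E.1) are $\mathcal O(h)$ and differ from the Riemann sum weights by $\mathcal O(h^2)$. With relative gradient errors at most $\varepsilon$, we therefore have
$$\|x_i-x(ih)\|\le C(h+\varepsilon)+Ch\sum_{j<i}\|x_j-x(jh)\|.$$
The discrete Gronwall inequality finishes the proof. ∎

**Proof of Theorem 4.** For integers $j\ge2$ and $n\ge2j^3$, put
$$K=\lfloor n/j^3\rfloor,\qquad \eta=s/j,\qquad \tau=\eta K(K+3)/2.$$
Let $X(y)$ and $Z(y)$ be the iterates $x_K$ and $z_K$ of Algorithm 1, started at $y$ with this value of $\eta$. The vector
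$$\tilde g(y)=\frac{y-Z(y)}\tau$$
is an average of the $K$ computed gradients, with weights independent of $s$.

Run $j$ steps of Algorithm 1 from $x_0$, with step size $s'=sn^2/j^2$ and with $\tilde g$ in place of $\nabla F$. Call the result $\tilde x$, and output $X(\tilde x)$. This uses $(j+1)K\le n$ gradients. Every gradient coefficient is $s$ times a number independent of $s$, so this defines a matrix $B_n$.

*Rate.* If $j\ge sL$, Proposition 1 gives $\|\tilde g(y)\|\le2\|y-x^*\|/\tau$. Since $s'/\tau\le8j^5$, it follows that $\|\tilde x-x^*\|\le C_jR$, with $C_j$ depending only on $j$. Applying Proposition 1 again,
$$F(X(\tilde x))-F^*\le\frac{2C_j^2R^2}{\eta K^2}\le\frac{8j^7C_j^2R^2}{sn^2}.$$
Choose $j=j(n)\to\infty$ so slowly that $2j^3\le n$ and $8j^7C_j^2\le\omega_n$ for all large $n$. Set $B_n=0$ for the remaining $n$. This proves the second assertion.

*Approximation.* Let $s=t^2/n^2$. Then $\tau\le2t^2/j^7\to0$. In an inner run, the weights in (E.1) are nonnegative and have sum at most $\tau$. Once $\tau L\le1/2$, all iterates of that run are therefore within $2\tau\|\nabla F(y)\|$ of its starting point $y$. Consequently,
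$$\|\tilde g(y)-\nabla F(y)\|\le2\tau L\|\nabla F(y)\|,\qquad \|X(y)-y\|\le2\tau\|\nabla F(y)\|.$$
The outer run has $j$ steps of size $s'=t^2/j^2$ and relative gradient error tending to zero. Proposition 1 gives $\tilde x\to x(t)$, and hence $X(\tilde x)\to x(t)$. ∎
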